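\documentclass[a4paper,12pt]{article}
\usepackage[left=2.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\med}{med}
\allowdisplaybreaks[1]

\begin{document}

\title{The limit joint distributions of statistics used in testing random number generators when their parameters grow with the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Summing, long-block, short-block and quadratic statistics generalize many statistics of the NIST STS and TestU01 packages. Their limit joint distribution is known for fixed parameters. Here the functions, the window lengths and the numbers of blocks and cells may all depend on the sample size $n$. Under regularity conditions that concern one statistic at a time, the joint null distribution is asymptotically that of linear and quadratic forms in a Gaussian vector if and only if each statistic, taken alone, has its nominal distribution in the limit. Every contiguous Markov alternative of order $o(n)$ only shifts this Gaussian vector. Non-Gaussian limits are shown to be infinitely divisible, a criterion for asymptotic independence is given, and the exact range of validity of the overlapping serial test is determined.
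\end{abstract}
\textbf{Keywords:} joint distribution of statistics, NIST STS, TestU01, growing parameters, sparse tests, Markov alternatives, infinitely divisible distributions, asymptotic independence

\section{Introduction}

A random number generator is usually examined with a package of tests, such as NIST STS \cite{Nist} or TestU01 \cite{TestU01}. The hypothesis $H_0$ is that the output $\eps_1,\ldots,\eps_n$ consists of independent elements with a prescribed distribution, most often uniform on $\{0,1\}$ or $[0,1]$. When several tests are applied to the same output, the error probabilities of the whole procedure depend on the joint distribution of their statistics. This distribution has been studied both experimentally \cite{ZS} and analytically \cite{Sav24,Sav25,Sav}.

Savelov \cite{Sav24,Sav25} singled out four types of statistics that cover many tests of these packages. The most general result about them is Theorem~2 of \cite{Sav}, together with Corollary~2 there, which gives their limit joint distribution for an arbitrary sample space. It has two restrictions. First, all parameters are fixed as $n\to\infty$. In practice they are often large: the serial test of \cite{Nist} admits patterns of length close to $\log_2 n$, and the sparse tests of \cite{LSW} have more cells than observations. Second, under an alternative the convergence of certain auxiliary vectors is assumed and not proved, and the functions defining the statistics must be bounded. That convergence was established in \cite{Sav24} for a class of alternatives on a fixed finite alphabet.

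In the present paper all parameters may depend on $n$. Theorem~\ref{thH0} gives a necessary and sufficient condition for a joint Gaussian approximation of regular statistics: each test must be asymptotically valid on its own. No relation between the parameters of different statistics is needed, and the defining functions need only be square integrable. The limit cannot be obtained by substituting large parameters into the formula of \cite{Sav} (Example~\ref{exNew}). Theorem~\ref{thH1} gives the limit under every contiguous Markov alternative of order $o(n)$, homogeneous or not. Theorem~\ref{thID} treats statistics whose limits are not the nominal ones. Theorem~\ref{thSO} shows that the overlapping serial test with $R^m$ patterns is valid exactly when $R^m=o(n^2)$. Corollary~\ref{corInd} is a criterion for asymptotic independence.

Single statistics with many cells have a long history. See \cite{RW} and the references there for Pearson's statistic, \cite{PW,LSW} for overlapping tests in the sparse case, and \cite{ZM} for compound Poisson limits of the numbers of long repetitions. That componentwise normal convergence can force joint convergence was shown for multiple Wiener integrals by Peccati and Tudor \cite{PT}, and for degenerate $U$-statistics under fourth-moment conditions by D\"obler and Peccati \cite{DP}. Cai and Hu \cite{CH} approximate maxima of many degenerate $U$-statistics by a Gaussian chaos, assuming bounds on all moments of the kernels. Infinitely divisible limits of triangular schemes of $U$-statistics were obtained by Jammalamadaka and Janson \cite{JJ}. These works do not treat families of statistics with overlapping windows and blocks of unrelated growing lengths.

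Our proofs use four classical ideas: Bernstein's blocks separated by gaps, conditional characteristic functions as in \cite{BE}, the fact that an infinitely divisible vector with normal coordinates is normal \cite{DT}, and Le Cam's method of passing to contiguous alternatives \cite[Ch.~6]{vdV}.

\section{Basic definitions}

The elements $\eps_i$ take values in a measurable space $\mathfrak X$. Under $H_0$ they are independent with distribution $\PP_0$. All objects, including $\mathfrak X$ and $\PP_0$, may depend on $n$, and limits are taken as $n\to\infty$. The symbols $\PP,\E,\D,\cov$ refer to $H_0$, and $\D$ of a vector is its covariance matrix. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_p$ for the Euclidean, operator and $L^p$ norms. The notation
$$X_n\simeq X_n'$$
means that $X_n-X_n'-c_n=o_P(1)$ for some nonrandom $c_n$. An \emph{interval} is a set $I$ of consecutive indices in $\{1,\ldots,n\}$. A sequence of intervals is \emph{short} if $|I|=o(n)$.

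For a square-integrable $f:\mathfrak X^m\to\mathbb R$ put
$$f_i=f(\eps_i,\ldots,\eps_{i+m-1})-\E f(\eps_1,\ldots,\eps_m),\qquad \sigma^2=\sum_{|k|<m}\cov(f_0,f_k).$$
Here $\sigma^2$ is computed for an infinite independent sequence and is assumed positive. The next definition is that of \cite{Sav}, in vector notation.

\begin{definition}
A \textbf{summing} statistic is $T=(\sigma\sqrt{n-m+1})^{-1}\sum_{i=1}^{n-m+1}f_i$. The other three types have the form $T=|S|^2$, where $S$ lies in a Euclidean space of dimension $\nu$.

For a \textbf{long-block} statistic with $N$ blocks of length $L=[n/N]\ge m$ we have $\nu=N$, and the coordinates of $S$ are $S_k=(\sigma\sqrt L)^{-1}\sum_{i=L(k-1)+1}^{Lk-m+1}f_i$.

For a \textbf{short-block} statistic, $\mathfrak X^L$ is divided into cells of probabilities $p_0,\ldots,p_K>0$. Let $w_j$ be the number of the $N=[n/L]$ consecutive disjoint blocks of length $L$ that fall in cell $j$. Then $S=\big((w_j-Np_j)/\sqrt{Np_j}\big)_j$. This vector lies in the hyperplane orthogonal to $(\sqrt{p_j})_j$, and $\nu=K$.

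For a \textbf{quadratic} statistic, the $\nu$ coordinates of $S$ are linear combinations of summing statistics, and $m$ is the largest of their windows.
\end{definition}

A \emph{local sum with window $m$} is a sum $S=\sum_{i=1}^n\xi_i$ in which $\xi_i$ is a function of the $\eps_j$ with $i\le j<i+m$. We put $S(I)=\sum_{i\in I}\xi_i$. Summing statistics and the vectors $S$ above are local sums: $\xi_i$ collects the centered terms whose window or short block starts at $i$. We assume that each $\nu$ is either constant or tends to infinity, which can always be arranged by passing to a subsequence.

\begin{definition}\label{defReg}
A statistic $T$ is \textbf{regular} in the following cases:

a) $T$ is summing, $m=o(n)$ and $\D T\to1$;

b) $T$ is long-block, and either $N\to\infty$, or $N$ is constant, $m=o(n)$ and $\E T\to N$;

c) $T$ is short-block and $L=o(n)$;

d) $T$ is quadratic, $m=o(n)$, and for some constant $C>0$
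\begin{equation}\label{A}
\|\D S(I)\|\le C|I|/n+o(1)\quad\text{uniformly over intervals }I.
\end{equation}
If $\nu\to\infty$ in case d), we also require that $\E T\sim\nu$ and
\begin{equation}\label{End}
|S(I)|^2/\sqrt\nu\simeq0\quad\text{for every sequence of intervals with }|I|\le2m.
\end{equation}
\end{definition}

These conditions exclude windows comparable with $n$, visible end effects and dominant directions of $S$. Condition \eqref{End} holds, for instance, if $\E|S(I)|^2=o(\sqrt\nu)$ or $\D|S(I)|^2=o(\nu)$ for $|I|\le2m$.

\begin{definition}
A statistic is \textbf{calibrated} if under $H_0$ the Kolmogorov distance between its distribution and the nominal one tends to zero. The nominal distribution is $\NN(0,1)$ for a summing statistic and $\chi^2_\nu$ for the other types.
\end{definition}

\begin{definition}
A regular short-block or quadratic statistic with $\nu\to\infty$ is \textbf{pure} if $\nu^{-1}\D|S(I)|^2\le C(|I|/n)^2+o(1)$ uniformly over intervals $I$, for some constant $C$.
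\end{definition}

Consider a fixed number of statistics $T^{[1]},\ldots,T^{[Q]}$ of any of the four types. Define $V_n=(V^{[1]},\ldots,V^{[Q]})$ and functions $g_q$ as follows:
$$\begin{array}{lll}
T^{[q]}\text{ summing:}& V^{[q]}=T^{[q]},& g_q(v)=v^{[q]};\\
\nu\text{ constant:}& V^{[q]}=S\text{ in an orthonormal basis},& g_q(v)=|v^{[q]}|^2;\\
\nu\to\infty\text{:}& V^{[q]}=(T^{[q]}-\nu)/\sqrt{2\nu},& g_q(v)=\nu+\sqrt{2\nu}\,v^{[q]}.
\end{array}$$
Here $S$ and $\nu$ belong to $T^{[q]}$. Thus $T^{[q]}=g_q(V_n)$, and the dimension $d$ of $V_n$ does not depend on $n$. A $d\times d$ matrix $G$ is divided accordingly into blocks $G^{[q,q']}$.

\section{Examples of regular and calibrated statistics}\label{secEx}

\begin{example}\label{exFixed}
Let $\PP_0$ and all parameters be fixed. Then summing, long-block and short-block statistics are regular (see \eqref{varsum} below). They are calibrated by the central limit theorem for $m$-dependent variables.
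\end{example}

\begin{example}\label{exLB}
Let $m=1$, let $f$ and $\PP_0$ be fixed, and let $\E f^4<\infty$, as in the ``Frequency Test within a Block''. The long-block statistic is regular and calibrated whenever $L\to\infty$, however slowly. Indeed, $S_k\xrightarrow{d}\NN(0,1)$ and $\E S_k^4\to3$. Hence the $S_k^4$ are uniformly integrable, and for $N\to\infty$ Lindeberg's theorem applies to $\sum_k(S_k^2-1)$.
\end{example}

\begin{example}\label{exSB}
Consider a short-block statistic with $L=o(n)$. If $K$ is constant and $N\min_jp_j\to\infty$, it is calibrated by Lindeberg's theorem. If $K\to\infty$ and the cells are equiprobable, as in the permutation test, it is pure (see the proof of Lemma~\ref{lemTypes}). In that case it is calibrated if and only if $K=o(N^2)$ \cite[Corollary~3.2]{RW}.
\end{example}

\begin{example}\label{exSO}
Let $x_i=x(\eps_i)$ be uniformly distributed on $R\ge2$ letters, and let $m\ge2$. For a word $u$, let $w_u$ be the number of its occurrences in the cyclic sequence $x_1,\ldots,x_n$. The overlapping serial test \cite{Good}, which is contained in both packages, uses
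$$T_{SO}=\psi_m^2-\psi_{m-1}^2,\qquad \psi_k^2=\frac{R^k}{n}\sum_{u\text{ of length }k}\big(w_u-nR^{-k}\big)^2 .$$
Its nominal distribution is $\chi^2_\nu$ with $\nu=R^m-R^{m-1}$. The case of fixed $R$ and $m$ is treated in \cite[Lemma~2]{Sav}, and the case $\nu\to\infty$ in Theorem~\ref{thSO} below.
\end{example}

\section{Main results}

\subsection{The limit joint distribution under $H_0$}

We write $V_n\approx\NN(\mu_n,G_n)$ if the L\'evy--Prokhorov distance between the law of $V_n$ and this normal law tends to zero. For $M_n\le\infty$, let $\tilde V_n$ be obtained from $V_n$ by replacing with zero the coordinates that exceed $M_n$ in absolute value.

\begin{theorem}\label{thH0}
Let $H_0$ hold and let $T^{[1]},\ldots,T^{[Q]}$ be regular. The following conditions are equivalent:

a) each of the statistics is calibrated;

b) $V_n\approx\NN(0,G_n)$ for some covariance matrices $G_n$ whose diagonal blocks tend to identity matrices.

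If they hold, then for $\zeta_n\sim\NN(0,G_n)$
\begin{equation}\label{main}
\sup_{u\in\mathbb R^Q}\Big|\PP\big(T^{[q]}\le u_q,\ 1\le q\le Q\big)-\PP\big(g_q(\zeta_n)\le u_q,\ 1\le q\le Q\big)\Big|\to0 .
\end{equation}
One can take $G_n=\D\tilde V_n$ with $M_n\to\infty$ slowly enough. If $\E|V_n|^2\to d$, one can take $M_n=\infty$, that is, $G_n=\D V_n$.
\end{theorem}

The condition $\E|V_n|^2\to d$ holds for all the calibrated statistics of Section~\ref{secEx}. A quadratic statistic with fixed parameters is a fixed continuous function of summing statistics. Hence Theorem~\ref{thH0} and Example~\ref{exFixed} contain the limit law under $H_0$ found in \cite{Sav}.

\begin{example}\label{exNew}
Growing parameters produce dependence that is absent for fixed ones. Let the $\eps_i$ be equiprobable signs. Take the long-block statistic with $f(x)=x$. Take also the short-block statistic with two cells, according to whether or not the absolute value of the sum of a block exceeds the square root of its length. Changing all signs reverses every $S_k$ and preserves the cell counts. So for any fixed parameters $G^{[1,2]}=0$, and the two statistics are asymptotically independent.

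Now let $n=L^2$ and let both statistics use blocks of length $L$. They are regular and calibrated by Examples~\ref{exLB} and~\ref{exSB}. However, $|G_n^{[1,2]}|$ tends to the correlation of $Z^2$ and $\mathbf 1\{|Z|>1\}$ for $Z\sim\NN(0,1)$, which is about $0.735$.
\end{example}

\begin{example}
Regularity cannot be omitted. Let $\eps_i=(Z_i,s_i)$, where $Z_i\sim\NN(0,1)$ and $s_i$ is an independent equiprobable sign. We pair a statistic of the $Z_i$ with the same statistic of the $s_iZ_i$.

First let $f=\sqrt{n/2}\,(Z_2-Z_1)+u(Z_1)$, where $\E u=0$, $\D u=1$ and $\PP(u\ne0)\le n^{-2}$. Then $\sigma=1$, and the summing statistic equals $(Z_n-Z_1)/\sqrt2+o_P(1)$. Both statistics of the pair are calibrated. Their limits coincide with probability $1/4$, so they are not jointly Gaussian. Only the condition $\D T\to1$ fails here.

Next fix the number $N$ of short blocks. Classify a block by its first $Z$, using $n$ consecutive intervals of the real line with probabilities $p_j=(1-z_j\sqrt{2N/n})/n$, where $z_j$ is the normal quantile of level $j/(n+1)$, $1\le j\le n$. With probability tending to one the blocks fall in distinct cells $j_1,\ldots,j_N$, and then
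$$T=\frac1N\sum_{k=1}^N\frac1{p_{j_k}}-N=n+\sqrt{2n/N}\sum_{k=1}^Nz_{j_k}+O(\log n).$$
Each $z_{j_k}$ differs by $o_P(1)$ from the first $Z$ of block $k$. Again both statistics are calibrated, and their limits coincide with probability $2^{-N}$. Thus the condition $L=o(n)$ is sharp.
\end{example}

\subsection{The limit joint distribution under Markov alternatives}

A \emph{Markov alternative of order $r$} is a hypothesis $H_1$ under which the sample has density $\LL_n=\pi_1\cdots\pi_n$ with respect to its null distribution. Here $\pi_i\ge0$ is a function of the $\eps_j$ with $\max(1,i-r)\le j\le i$, and its integral in $\eps_i$ with respect to $\PP_0$ equals one. The functions $\pi_i$ may depend on $i$ and $n$ in any way. We call $H_1$ \emph{contiguous} if the same sequences of events have probabilities tending to zero under $H_0$ and under $H_1$.

\begin{theorem}\label{thH1}
Let $T^{[1]},\ldots,T^{[Q]}$ be regular and calibrated, and let $H_1$ be a contiguous Markov alternative of order $r=o(n)$. Then under $H_1$
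$$V_n\approx\NN(\mu_n,G_n),$$
where the $G_n$ are the matrices of Theorem~\ref{thH0} and the sequence $\mu_n$ is bounded. Relation \eqref{main} holds under $H_1$ with $\zeta_n\sim\NN(\mu_n,G_n)$. The coordinates of $\mu_n$ that correspond to pure statistics tend to zero. If $\log\LL_n\simeq\Lambda_n^*$ under $H_0$ and $\sup_n\D\Lambda_n^*<\infty$, one can take $\mu_n=\cov(\tilde V_n,\Lambda_n^*)$.
\end{theorem}

Neither convergence of auxiliary vectors nor asymptotic normality of $\log\LL_n$ is assumed. In particular, a test based on a calibrated pure statistic asymptotically detects none of these alternatives.

\begin{example}
Let $\pi_i=1+n^{-1/2}u_i$ with uniformly bounded $u_i$, and let $r=o(n)$. Under $H_0$ the $u_i$ are martingale differences. Hence $\E\LL_n^2$ is bounded, and $\log\LL_n=n^{-1/2}\sum u_i-(2n)^{-1}\sum u_i^2+o(1)$ is tight. So $H_1$ is contiguous. The second term has variance $O((r+1)/n)$, and therefore one can take $\mu_n=n^{-1/2}\sum_i\cov(\tilde V_n,u_i)$.
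\end{example}

\subsection{Non-Gaussian limits and the serial test}

\begin{theorem}\label{thID}
Let $H_0$ hold, let $T^{[1]},\ldots,T^{[Q]}$ be regular, and let $V_n\xrightarrow{d}V$. Then $V$ is infinitely divisible. The part of $V$ that corresponds to pure statistics is independent of the part that corresponds to summing statistics, long-block statistics and statistics with constant $\nu$.
\end{theorem}

In the setting of Example~\ref{exSO}, let $\PP(\varrho=k)=(1-R^{-1})R^{-k}$ for $k\ge0$, and put
\begin{equation}\label{alpha}
\alpha=\big((R-1)(\varrho-m+1)-1\big)\mathbf 1\{\varrho\ge m-1\},\qquad c=\sqrt{2/\nu}\;R^{m-1}/n .
\end{equation}

\begin{theorem}\label{thSO}
Let $H_0$ hold, $2\le m=o(n)$ and $\nu=R^m-R^{m-1}\to\infty$. Put $V_{SO}=(T_{SO}-\nu)/\sqrt{2\nu}$.

a) Suppose that $R^m=O(n^2)$. Then $\E(T_{SO}-T')^2=o(\nu)$ for a pure quadratic statistic $T'$ of dimension $\nu$. Moreover, $\E V_{SO}^2\to1$, and for every real $t$
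\begin{equation}\label{SOcf}
\E e^{\ii tV_{SO}}=\exp\Big\{\frac{n^2}2\Big(1-\frac1R\Big)\E\big(e^{\ii tc\alpha}-1\big)\Big\}+o(1).
\end{equation}

b) The statistic $T_{SO}$ is calibrated if and only if $R^m=o(n^2)$.
\end{theorem}

Thus $T_{SO}$ can be included in Theorems~\ref{thH0} and~\ref{thH1} in the whole range in which the test is valid. At the boundary $R^m\asymp n^2$, formula \eqref{SOcf} and Theorem~\ref{thID} give its joint law with calibrated summing statistics, long-block statistics and statistics with constant $\nu$.

\subsection{A criterion for asymptotic independence}

Groups of statistics are \emph{asymptotically independent} if their joint distribution function differs uniformly by $o(1)$ from the product of the distribution functions of the groups. The next statement is an analogue of \cite[Theorem~4]{Sav} for growing parameters.

\begin{corollary}\label{corInd}
Let regular calibrated statistics be divided into groups, and let $G_n\to G$. Under $H_0$, and under any alternative of Theorem~\ref{thH1}, the following conditions are equivalent:

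a) the groups are asymptotically independent;

b) any two statistics from different groups are asymptotically independent;

c) $G^{[q,q']}=0$ whenever $T^{[q]}$ and $T^{[q']}$ belong to different groups.
\end{corollary}

\begin{remark}
The results above give no rate of convergence. Quadratic statistics of growing dimension are covered only under Definition~\ref{defReg}\,d). For fixed parameters and an alternative that is not a contiguous Markov one, the conditional statement of \cite[Theorem~2]{Sav} is not superseded.
\end{remark}

\section{Proofs}

\subsection{Auxiliary facts}

We use three consequences of symmetrization.

(S1) The relation $X_n\simeq0$ is equivalent to $X_n-\med X_n=o_P(1)$. It is also equivalent to $|\E e^{\ii tX_n}|\to1$ for all $t$ near zero.

(S2) If $X_n,X_n'$ are independent and $X_n+X_n'-c_n$ is tight, then $X_n-\med X_n$ is tight.

(S3) If a sum of $N$ independent identically distributed variables is tight after a shift, then the sum of $k=o(N)$ of them is $\simeq0$. Indeed, their characteristic function satisfies $|\phi|^N\ge1/2$ in a fixed neighborhood of zero, so $|\phi|^k\to1$ there.

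We also use three facts about infinitely divisible laws in $\mathbb R^d$; see \cite[Lemma~7.8, Theorems~9.3 and~26.1, Proposition~11.10]{Sato}. An array of row-wise independent vectors $Y_a$ is \emph{infinitesimal} if $\max_a\PP(|Y_a|>\delta)\to0$ for each $\delta>0$.

(D1) Weak limits of infinitely divisible laws are infinitely divisible. So are weak limits of shifted row sums of infinitesimal arrays.

(D2) An infinitely divisible variable $X$ with $\E e^{\delta X^2}<\infty$ for some $\delta>0$ is Gaussian, possibly degenerate.

(D3) If a coordinate of an infinitely divisible vector is Gaussian, then the L\'evy measure is concentrated on the hyperplane where this coordinate vanishes.

\subsection{A factorization inequality}

In the following lemma nothing is assumed about the functions $z_a$ except their modulus. This will allow us to avoid moment conditions, and also to include the likelihood ratio.

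\begin{lemma}\label{lemKey}
Let $\omega_1,\ldots,\omega_B$ be independent. For $a\ne b$ let $U_{ab}=U_{ba}$ be a real square-integrable function of $(\omega_a,\omega_b)$ with $\E(U_{ab}\mid\omega_a)=0$, and put $v_{ab}=\E(U_{ab}^2\mid\omega_a)$. Suppose that for some $\rho\ge0$, $\kappa>0$, $\eta\in[0,1]$, all $a\ne b$ and all square-integrable $g=g(\omega_b)$,
\begin{equation}\label{keycond}
\|\E(U_{ab}\,g\mid\omega_a)\|_2\le\frac\rho B\|g\|_2,\qquad \E\Big(v_{ab}-\frac\kappa{B^2}\Big)_+\le\frac\eta{B^2}.
\end{equation}
Let $z_a$ be complex functions of $\omega_a$ with $|z_a|=1$. Put $s_a=\|z_a-\E z_a\|_2$ and $s=(\sum_as_a^2)^{1/2}$. Then
$$\Big|\E\Big[e^{\ii\sum_{a<b}U_{ab}}\prod_az_a\Big]-\exp\Big\{\sum_{a<b}\E(e^{\ii U_{ab}}-1)\Big\}\prod_a\E z_a\Big|\le C_\kappa\big(\rho(1+s)+\eta+B^{-1/2}\big).$$
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\kappa$. Let $\E_b$ denote integration in $\omega_b$ alone. Put
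$$X_b=\sum_{a<b}U_{ab},\qquad \Psi_b=\E_b\big(z_be^{\ii X_b}\big),\qquad \Pi_b=\prod_{a\le b}z_ae^{\ii X_a}.$$
We have $\E\Pi_b=\E(\Pi_{b-1}\Psi_b)$, and all these quantities have modulus at most one. Hence
\begin{equation}\label{tele}
\Big|\E\Pi_B-\prod_b\E\Psi_b\Big|\le\sum_b\E|\Psi_b-\E\Psi_b| .
\end{equation}

Fix $a<b$. The variable $W=z_be^{\ii(X_b-U_{ab})}$ does not depend on $\omega_a$. Since $\E_bU_{ab}=0$,
$$\Psi_b-\E_bW=\ii\,\E_b\big[(W-\E z_b)U_{ab}\big]+\E_b\big[W(e^{\ii U_{ab}}-1-\ii U_{ab})\big].$$
The terms of $X_b$ are orthogonal, and their second moments are at most $(\kappa+1)B^{-2}$. So $\|W-\E z_b\|_2\le s_b+CB^{-1/2}$. Apply \eqref{keycond} conditionally on all the $\omega$'s other than $\omega_a,\omega_b$. It shows that the first term on the right has $L^2$ norm at most $\rho B^{-1}(s_b+CB^{-1/2})$. The second term has modulus at most $v_{ab}$. Therefore $\Psi_b=\E_bW+\Delta_a'+\Delta_a''$, where
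$$\|\Delta_a'\|_2\le\rho B^{-1}(s_b+CB^{-1/2})+\kappa B^{-2},\qquad\|\Delta_a''\|_1\le\eta B^{-2}.$$

The operators $P_a=\E(\,\cdot\mid\omega_1,\ldots,\omega_a)-\E(\,\cdot\mid\omega_1,\ldots,\omega_{a-1})$ are mutually orthogonal projections in $L^2$ and have norm at most $2$ in $L^1$. Also $P_a\E_bW=0$. Thus $\Psi_b-\E\Psi_b=\sum_{a<b}P_a\Delta_a'+\sum_{a<b}P_a\Delta_a''$, and
$$\E|\Psi_b-\E\Psi_b|\le\rho B^{-1/2}s_b+C\rho B^{-1}+\kappa B^{-3/2}+2\eta B^{-1}.$$
Since $\sum_bs_b\le s\sqrt B$, the right side of \eqref{tele} is at most $C(\rho(1+s)+\eta+B^{-1/2})$.

It remains to evaluate $\prod_b\E\Psi_b$. Fix $b$ and put $\gamma_a=\E(e^{\ii U_{ab}}-1\mid\omega_b)$. Then $\E\Psi_b=\E[z_b\prod_{a<b}(1+\gamma_a)]$, with $|1+\gamma_a|\le1$ and $|\gamma_a|\le v_{ba}$. Let $\gamma_a'=\gamma_a\min(1,\kappa B^{-2}/v_{ba})$. We have $|\gamma_a'|\le\kappa B^{-2}$ and $\E|\gamma_a-\gamma_a'|\le\eta B^{-2}$, and $|1+\gamma_a'|\le1$ by convexity. The sum $\Gamma=\sum_{a<b}\gamma_a'$ satisfies $|\Gamma|\le\kappa/B$. Consequently
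\begin{align*}
\E\Psi_b&=\E[z_b(1+\Gamma)]+O(\eta B^{-1}+B^{-2})\\
&=y_b+O\big((s_b+\eta)B^{-1}+B^{-2}\big),\qquad y_b=\exp\Big\{\sum_{a<b}\E\gamma_a\Big\}\E z_b .
\end{align*}
Now $|y_b|\le|\E z_b|=(1-s_b^2)^{1/2}$. So both $|y_b|$ and $|\E\Psi_b|$ are at most $\exp(-s_b^2/2+C/B)$. Replacing the factors one at a time gives
$$\Big|\prod_b\E\Psi_b-\prod_by_b\Big|\le Ce^{-s^2/2}\big(sB^{-1/2}+\eta+B^{-1}\big)\le C'(\eta+B^{-1/2}).\qedhere$$
\end{proof}

\subsection{Reduction to independent blocks}

In this subsection $H_0$ holds and all local sums have windows $o(n)$. For a $\nu$-dimensional local sum with centered square-integrable terms put
$$F(I)=|S(I)|^2/\sqrt{2\nu},\qquad H(I,J)=\sqrt{2/\nu}\,\langle S(I),S(J)\rangle .$$
For disjoint $I,J$ we have $F(I\cup J)=F(I)+F(J)+H(I,J)$. If $S(I)$ and $S(J)$ are independent, then
\begin{equation}\label{Hvar}
\E H(I,J)^2=\frac2\nu\operatorname{tr}\big(\D S(I)\,\D S(J)\big)\le2\|\D S(I)\|\,\|\D S(J)\|.
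\end{equation}

\begin{lemma}\label{lemSplit}
Let such a sum with window $m$ satisfy \eqref{A} and \eqref{End}. Let an interval $I$ be the union of a fixed number of consecutive intervals $I_1,J_1,\ldots,I_B,J_B$, where $|I_a|\ge m$ and $|J_a|=m$. Then
$$F(I)\simeq\sum_aF(I_a)+\sum_{a<b}H(I_a,I_b).$$
\end{lemma}

\begin{proof}
We have $F(J_a)\simeq0$ by \eqref{End}. It suffices to show that $H(J_a,J)\simeq0$ for every other piece $J$. If at least $m$ indices lie between $J_a$ and $J$, this follows from \eqref{Hvar} and \eqref{A}. Otherwise $J$ is adjacent to $J_a$. Let $J'$ consist of the $m$ indices of $J$ nearest to $J_a$. Then $H(J_a,J\setminus J')\simeq0$ as before, and $H(J_a,J')=F(J_a\cup J')-F(J_a)-F(J')\simeq0$ by \eqref{End}.
\end{proof}

Call a real local sum \emph{additive} if $S(I)\simeq0$ for all short $I$. Call a variable $(|S|^2-\nu)/\sqrt{2\nu}$ \emph{diffuse} if $S$ is a $\nu$-dimensional local sum with centered square-integrable terms, $\nu\to\infty$, $\E|S|^2\sim\nu$, \eqref{A} holds, and $F(I)\simeq0$ for all short $I$.

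\begin{lemma}\label{lemTypes}
Let the statistics be regular and let $V_n$ be tight. The coordinates of $V_n$ that come from short-block or quadratic statistics with $\nu\to\infty$ are diffuse. All other coordinates are additive.
\end{lemma}

\begin{proof}
\emph{Summing statistics, and long-block statistics with constant $N$.} For $\ell\ge m$,
\begin{equation}\label{varsum}
\D(f_1+\cdots+f_\ell)=\ell\sigma^2+\beta,\qquad\beta=-2\sum_{0<k<m}k\cov(f_0,f_k).
\end{equation}
In both cases regularity gives $\beta=o(n\sigma^2)$. A sum of $\ell<m$ consecutive terms is the difference of sums of $\ell+m$ and $m$ consecutive terms. So the variance of $f_1+\cdots+f_\ell$ is $o(n\sigma^2)$ for every $\ell=o(n)$, which gives additivity.

\emph{Long-block statistics with $N\to\infty$.} The coordinate is $\sum_k(S_k^2-1)/\sqrt{2N}$. This is a local sum with window $L=o(n)$ and with $N$ independent identically distributed terms. At most $|I|/L+1=o(N)$ blocks start in a short interval $I$, so (S3) applies.

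\emph{Short-block statistics.} The $N$ terms $\xi_i$ that correspond to blocks are independent and identically distributed. Their covariance is $N^{-1}$ times the identity of the hyperplane. If $k$ blocks start in $I$, then $\|\D S(I)\|=k/N\le2|I|/n+1/N$. This proves \eqref{A}, and additivity for constant $K$. For $K\to\infty$ we have $\E|S|^2=K$ and
$$F(I)=\frac1{\sqrt{2K}}\sum_{i\in I}|\xi_i|^2+\sqrt{\frac2K}\sum_{i<j,\ i,j\in I}\langle\xi_i,\xi_j\rangle .$$
The second term has second moment $k(k-1)/N^2$. For $I=\{1,\ldots,n\}$ it follows that the first term is tight after a shift. By (S3), $F(I)\simeq0$ for short $I$. For equiprobable cells the first term is constant, so the statistic is pure.

\emph{Quadratic statistics.} For constant $\nu$, additivity follows from \eqref{A}. Let $\nu\to\infty$ and let $I$ be short. By \eqref{End} we may assume that $|I|>2m$. Remove the last $m$ indices of $I$ and call the rest $I_0$. Lemma~\ref{lemSplit} gives $F(I)\simeq F(I_0)$.

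Fix $k$ and apply the same lemma to $\{1,\ldots,n\}$ with $B=k+1$ and $|I_1|=\cdots=|I_k|=|I_0|$. Every $H(I_a,I_b)$ is $o_P(1)$ by \eqref{Hvar}, because one of its two intervals is short. So $V^{[q]}\simeq\sum_aF(I_a)$. These terms are independent. The first $k$ of them are distributed as $F(I_0)$, since the sequence $\xi_i$, $i\le n-m+1$, is stationary. By tightness of $V^{[q]}$ there is a $t_0>0$, not depending on $k$, such that $\liminf_n|\E e^{\ii tF(I_0)}|^k\ge1/2$ for $|t|\le t_0$. As $k$ is arbitrary, (S1) gives $F(I_0)\simeq0$.
\end{proof}

Suppose that for each fixed $B$ we are given cut points $0=n_0<n_1<\cdots<n_B=n$ with $n_a=an/B+o(n)$. Put $\omega_a=(\eps_i:n_{a-1}<i\le n_a)$.

\begin{lemma}\label{lemDec}
Let $V_n$ be tight, with additive or diffuse coordinates. If $B=B_n\to\infty$ slowly enough, then
$$V_n=Y+U+o_P(1),\qquad Y=c_n+\sum_{a=1}^BY_a(\omega_a),$$
where $c_n$ is nonrandom, the array $Y_a$ is infinitesimal, and $\E|U|^2$ is bounded. There are characteristic functions $\phi_n$ of compound Poisson laws such that, for each $t\in\mathbb R^d$ and all functions $z_a(\omega_a)$ of modulus one,
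\begin{equation}\label{factor}
\E\Big[e^{\ii\langle t,U\rangle}\prod_az_a\Big]=\phi_n(t)\prod_a\E z_a+o(1).
\end{equation}
For an additive coordinate, the corresponding coordinate of $U$ is zero. For a pure statistic, the corresponding coordinate of $Y$ is $\simeq0$.
\end{lemma}

\begin{proof}
Let $m=o(n)$ be a common window, and first let $B$ be fixed. Put $I_a=(n_{a-1},n_a-m]$ and $J_a=(n_a-m,n_a]$. We define the vectors $Y_a$ and $U_{ab}$ one coordinate at a time:
$$\begin{array}{lll}
\text{additive coordinate:}&Y_a=S(I_a)-\med S(I_a),&U_{ab}=0;\\
\text{diffuse coordinate:}&Y_a=F(I_a)-\med F(I_a),&U_{ab}=H(I_a,I_b).
\end{array}$$
Put $U=\sum_{a<b}U_{ab}$. Additivity and Lemma~\ref{lemSplit} give
\begin{equation}\label{dec}
V_n\simeq\sum_aY_a+U.
\end{equation}

We check \eqref{keycond} for one diffuse coordinate. Put $Z_a=|S(I_a)|^2/\nu$. If $\|\D S(I_a)\|\le\lambda$ for all $a$, then $|\E(gS(I_b))|^2\le\lambda\|g\|_2^2$, and therefore
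\begin{equation}\label{opb}
\|\E(U_{ab}\,g\mid\omega_a)\|_2\le\sqrt{2/\nu}\,\lambda\|g\|_2,\qquad v_{ab}\le2\lambda Z_a,\qquad\E Z_a\le\lambda .
\end{equation}
By \eqref{A} we can take $\lambda=2C/B$ for large $n$. The first condition in \eqref{keycond} then holds with $\rho=2C\sqrt{2/\nu}\to0$. The $U_{ab}$ are orthogonal, so $\E U^2\le4C^2$.

By \eqref{dec} and (S2), each $Y_a$ is tight. Since $Z_a=\sqrt{2/\nu}\,F(I_a)$, we get $Z_a-\bar Z_a=o_P(1)$, where $\bar Z_a=\med Z_a\in[0,2\lambda]$. Next,
$$\E\Big|\,|S|^2/\nu-\sum_aZ_a\Big|\to0 .$$
Indeed, $\E|S(J_a)|^2/\nu\to0$ by \eqref{A}, which disposes of the terms containing some $J_a$ by the Cauchy--Schwarz inequality. The other cross terms add up to $\sqrt{2/\nu}\,U$.

The variable $|S|^2/\nu$ tends to $1$ in probability, by tightness, and its mean also tends to $1$. Hence $\sum_a\bar Z_a\to1$ and $\sum_a\E Z_a\to1$. Also $\E(\bar Z_a-Z_a)_+\to0$ by bounded convergence. Therefore
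$$\sum_a\E(Z_a-\bar Z_a)_+=\sum_a(\E Z_a-\bar Z_a)+\sum_a\E(\bar Z_a-Z_a)_+\to0 .$$
By \eqref{opb}, $\E(v_{ab}-4\lambda^2)_+\to0$. So the second condition in \eqref{keycond} holds with $\kappa=16C^2$ and $\eta\to0$.

Return to vectors. Since $\langle t,U_{ab}\rangle^2\le|t|^2|U_{ab}|^2$, the variables $\langle t,U_{ab}\rangle$ satisfy \eqref{keycond} with parameters $|t|\rho_n$, $|t|^2\kappa$ and $|t|^2\eta_n$. Here $\kappa$ does not depend on $B$, and $\rho_n,\eta_n\to0$ for each fixed $B$.

By a diagonal argument, if $B\to\infty$ slowly enough, then \eqref{dec} and the bound on $\E|U|^2$ remain valid, $\max_a|I_a|\le2n/B$, $\rho_n\sqrt B\to0$ and $\eta_n\to0$. Since $s\le\sqrt B$, Lemma~\ref{lemKey} gives \eqref{factor} with
$$\phi_n(t)=\exp\sum_{a<b}\E\big(e^{\ii\langle t,U_{ab}\rangle}-1\big).$$
Every sequence $I_{a(n)}$ is now short, so the array $Y_a$ is infinitesimal by (S1). For a pure statistic and fixed $B$ we have $\D\sum_aF(I_a)\le C/B+o(1)$. This variance tends to zero if $B$ grows slowly enough.
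\end{proof}

\subsection{Proof of Theorem \ref{thID}}

Apply Lemmas~\ref{lemTypes} and~\ref{lemDec} with $n_a=[an/B]$. Both $U$ and $Y$ are tight, so $(Y,U)\xrightarrow{d}(Y_\infty,U_\infty)$ along a subsequence. Taking $z_a=1$ in \eqref{factor} shows that $U_\infty$ is a weak limit of compound Poisson laws. Taking $z_a=e^{\ii\langle t',Y_a\rangle}$, $t'\in\mathbb R^d$, then shows that $Y_\infty$ and $U_\infty$ are independent. Both are infinitely divisible by (D1), and so is $V\overset{d}{=}Y_\infty+U_\infty$.

The additive coordinates of this sum are coordinates of $Y_\infty$. The coordinates of pure statistics are, up to constants, coordinates of $U_\infty$. This proves the independence. \qed

\subsection{Proof of Theorem \ref{thH0}}

Assume a). Then $V_n$ is tight. Let $V$ be its limit along a subsequence. By Theorem~\ref{thID}, $V$ is infinitely divisible. Each coordinate of $V$ is either standard normal or a coordinate of a vector $V^{[q]}$ with $|V^{[q]}|^2\sim\chi^2_\nu$. By (D2) all coordinates are Gaussian. By (D3) the L\'evy measure vanishes, so $V$ is Gaussian.

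Consider a block $V^{[q]}$ with constant $\nu$. Let $\gamma_j$ and $b_j$ be its variances and means in an eigenbasis of its covariance matrix. Since $\E\exp(s|V^{[q]}|^2)$ is finite for $s<1/2$, all $\gamma_j\le1$, and
$$\prod_{j=1}^\nu(1-2s\gamma_j)^{-1/2}\exp\frac{sb_j^2}{1-2s\gamma_j}=(1-2s)^{-\nu/2},\qquad0<s<1/2.$$
Let $s\uparrow1/2$. The right side grows only like a power, so $b_j=0$ whenever $\gamma_j=1$. Comparison of the powers then shows that all $\gamma_j=1$. Thus $V\sim\NN(0,G)$, where $G$ has identity diagonal blocks.

In particular, each coordinate of $V_n$ tends to $\NN(0,1)$ along the whole sequence. If $M_n\to\infty$ slowly enough, then $\tilde V_n=V_n+o_P(1)$ and $\E|\tilde V_n|^2\to d$. If $\E|V_n|^2\to d$, the same holds with $M_n=\infty$. In either case $|\tilde V_n|^2$ is uniformly integrable. Hence $G_n=\D\tilde V_n$ tends to $G$ along every subsequence on which $V_n\xrightarrow{d}\NN(0,G)$. This proves b).

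Assume b). Every subsequence has a further one on which $G_n$ converges, so that $V_n$ and $\zeta_n$ have a common limit $\zeta$. After standardizing the coordinates with $\nu\to\infty$, the two vectors in \eqref{main} converge to the same vector, with coordinates $\zeta^{[q]}$ or $|\zeta^{[q]}|^2$. Its marginal distribution functions are continuous. So its joint distribution function is continuous, and the convergence to it is uniform. This proves \eqref{main}. Condition a) follows from \eqref{main} and the asymptotic normality of $\chi^2_\nu$ as $\nu\to\infty$. \qed

\subsection{Proof of Theorem \ref{thH1}}

We work under $H_0$ and may assume that $r\ge1$. By contiguity \cite[Lemma~6.4]{vdV}, $\PP(\LL_n=0)\to0$, the sequence $\log\LL_n$ is tight, and each of its limits $\Lambda$ satisfies $\E e^\Lambda=1$. We shall show that in every joint limit $(V,\Lambda)$ of $(V_n,\log\LL_n)$
\begin{equation}\label{regr}
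\Lambda-\langle\theta,V\rangle\text{ is independent of }V\text{ for some }\theta\in\mathbb R^d .
\end{equation}

\emph{Step 1: choice of the cut points.} The products $\LL_k=\pi_1\cdots\pi_k$, $k\le n$, form a martingale. So the numbers $e_k=\E\sqrt{\LL_k}\in[0,1]$ do not increase. Fix $B$ and put $M=[\sqrt{n/r}\,]\to\infty$. For $1\le a<B$, one of the $M$ points $[an/B]+jr$, $0\le j<M$, which we call $n_a$, satisfies $e_{n_a}-e_{n_a+r}\le1/M$. Clearly $n_a=an/B+o(n)$.

Put $W_a=\pi_{n_a+1}\cdots\pi_{n_a+r}$. Its conditional mean given $\eps_1,\ldots,\eps_{n_a}$ is one, so
$$\E\Big[\sqrt{\LL_{n_a}}\big(\sqrt{W_a}-1\big)^2\Big]=2(e_{n_a}-e_{n_a+r})\to0 .$$
For any $\delta_n\to0$ the event $\{\LL_{n_a}\le\delta_n\}$ has probability at most $\delta_n$ under $H_1$. By contiguity its probability under $H_0$ tends to zero as well. Thus $\LL_{n_a}$ is bounded away from zero in probability, and $W_a\to1$ in probability.

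Each factor $\pi_i$ that does not enter any $W_a$ depends on a single block $\omega_a$. Let $\Lambda_a$ be the logarithm of the product of these factors for block $a$, and put $\Lambda_a=0$ where the product vanishes. Then
\begin{equation}\label{loglik}
\log\LL_n=\sum_a\Lambda_a(\omega_a)+o_P(1).
\end{equation}
Now let $B\to\infty$ so slowly that \eqref{loglik} and Lemma~\ref{lemDec} both hold. Pass to a subsequence on which $G_n\to G$ and $(Y,U,\log\LL_n)\xrightarrow{d}(Y_\infty,U_\infty,\Lambda)$. Then $V=Y_\infty+U_\infty\sim\NN(0,G)$. Use \eqref{factor} with $z_a=\exp(\ii\langle t',Y_a\rangle+\ii u\Lambda_a)$. It shows that $U_\infty$ is infinitely divisible and independent of $(Y_\infty,\Lambda)$.

\emph{Step 2: removal of the large terms.} The array $\Lambda_a$ need not be infinitesimal. By tightness there is a $u_0>0$ such that $\prod_a|\E e^{\ii u\Lambda_a}|^2\ge1/2$ for $|u|\le u_0$. Hence the numbers
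$$\delta_a=\frac1{u_0}\int_0^{u_0}\big(1-|\E e^{\ii u\Lambda_a}|^2\big)\,du$$
have sum at most $\log2<1$. Choose $k\to\infty$ with $k<B$ and $k\max_a\E\min(1,|Y_a|)\to0$. Let $A$ be the set of indices of the $k$ largest $\delta_a$. Then $\sum_{a\in A}Y_a=o_P(1)$. For $a\notin A$ we have $\delta_a\le1/k$. So the symmetrizations of these $\Lambda_a$ form an infinitesimal array, and so do the variables $\Lambda_a-\med\Lambda_a$.

By (S2), the independent sums $\sum_{a\notin A}\Lambda_a$ and $\sum_{a\in A}\Lambda_a$ are tight after shifts by opposite constants. Passing to a further subsequence and using (D1), we obtain
$$(Y_\infty,\Lambda)\overset{d}{=}(Y_\infty,\Lambda^0+\Lambda^1),$$
where $(Y_\infty,\Lambda^0)$ is infinitely divisible and $\Lambda^1$ is independent of it. Adding an independent $U_\infty$ gives $(V,\Lambda)\overset{d}{=}(V,\Lambda^0+\Lambda^1)$, with $(V,\Lambda^0)$ infinitely divisible and independent of $\Lambda^1$.

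By (D3), the L\'evy measure of $(V,\Lambda^0)$ is concentrated on the last coordinate axis. By the L\'evy--Khintchine formula, $(V,\Lambda^0)$ is distributed as $(V,\Lambda^g+\Lambda^p)$, where $(V,\Lambda^g)$ is Gaussian and $\Lambda^p$ is independent of it. Linear regression of $\Lambda^g$ on $V$ gives \eqref{regr}.

\emph{Step 3: change of measure.} By Le Cam's third lemma \cite[Theorem~6.6]{vdV}, under $H_1$ the vector $V_n$ converges along our subsequence to the law with characteristic function $\E e^{\ii\langle t,V\rangle+\Lambda}$. By \eqref{regr} and $\E e^\Lambda=1$, this function equals
$$\E e^{\ii\langle t,V\rangle+\langle\theta,V\rangle}\big/\,\E e^{\langle\theta,V\rangle}.$$
So the limit law is $\NN(G\theta,G)$. Let $\mu_n$ be the vector of coordinatewise medians of $V_n$ under $H_1$. Then $\mu_n\to G\theta$ along the subsequence. The argument can be started from any subsequence. Hence $\mu_n$ is bounded and $V_n\approx\NN(\mu_n,G_n)$ under $H_1$. Relation \eqref{main} follows as in the proof of Theorem~\ref{thH0}.

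For a pure statistic, $V^{[q]}$ is a coordinate of $U_\infty$ plus a constant. It is therefore independent of $\Lambda$, and its limit law is the same under both hypotheses.

Finally, let $\log\LL_n\simeq\Lambda_n^*$ with $\D\Lambda_n^*$ bounded. We may assume that $\E\Lambda_n^*=0$. Along a further subsequence $(\tilde V_n,\Lambda_n^*)\xrightarrow{d}(V,\Lambda+\mathrm{const})$. The products $\tilde V_n\Lambda_n^*$ are uniformly integrable, because $|\tilde V_n|^2$ is uniformly integrable and $\Lambda_n^*$ is bounded in $L^2$. So $\cov(\tilde V_n,\Lambda_n^*)\to\cov(V,\Lambda)=G\theta$. \qed

\subsection{Proof of Corollary \ref{corInd}}

The implication a)$\Rightarrow$b) is clear, and c)$\Rightarrow$a) follows from \eqref{main} with $G$ in place of $G_n$. Assume b). Pass to a subsequence on which $V_n\xrightarrow{d}\zeta\sim\NN(\mu,G)$. For $q,q'$ from different groups, $|\zeta^{[q]}|^2$ and $|\zeta^{[q']}|^2$ are independent. Hence $\E\exp\{s(|\zeta^{[q]}|^2+|\zeta^{[q']}|^2)\}<\infty$ for all $s<1/2$. So the largest eigenvalue of the covariance matrix of $(\zeta^{[q]},\zeta^{[q']})$ is at most one. This eigenvalue equals $1+\|G^{[q,q']}\|$, which gives c). \qed

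\subsection{On the statistic $T_{SO}$: proof of Theorem \ref{thSO}}

We repeatedly use the following observation. If a set of pairs $\{i,j\}$ forms a forest, then the events $\{x_i=x_j\}$ for these pairs are independent and have probability $1/R$.

\emph{Step 1: second moments.} Read indices modulo $n$, and put $u_i=(x_i,\ldots,x_{i+m-2})$. Define a vector $\xi_i$, indexed by words $u$ of length $m-1$ and letters $x$, by
$$\xi_i(u,x)=\sqrt{R^m/n}\;\mathbf 1\{u_i=u\}\big(\mathbf 1\{x_{i+m-1}=x\}-1/R\big).$$
Then $T_{SO}=\frac{R^m}{n}\sum_{u,x}(w_{ux}-w_u/R)^2=|\sum_{i=1}^n\xi_i|^2$. The $\xi_i$ lie in the $\nu$-dimensional space defined by $\sum_x\xi(u,x)=0$ for all $u$. There $\D\xi_i$ is $n^{-1}$ times the identity. For $i\le n-m+1$ the $\xi_i$ are martingale differences. Also $|\xi_i|^2=\nu/n$ and $\sqrt{2/\nu}\,\langle\xi_i,\xi_j\rangle=ch_{ij}$, where
$$h_{ij}=\mathbf 1\{u_i=u_j\}\big(R\,\mathbf 1\{x_{i+m-1}=x_{j+m-1}\}-1\big).$$
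Thus $V_{SO}=c\sum_{i<j}h_{ij}$. For $i\ne j$ and $m\le n/2$, the pairs $\{i+k,j+k\}$, $0\le k<m$, form a forest. It follows that
\begin{equation}\label{hmom}
\E h_{ij}=0,\qquad c^2\E h_{ij}^2=2/n^2,\qquad c\,\E|h_{ij}|\le3/(n\sqrt\nu).
\end{equation}

Until Step 4 assume that $R^m=O(n^2)$, so that $m=O(\log n)$. Consider two distinct pairs $i<j$ and $i'<j'$ in $\{1,\ldots,n-m+1\}$. If $j>j'$, integration in $x_{j+m-1}$ gives $\E h_{ij}h_{i'j'}=0$. Now let $j=j'$ and $i<i'$. If $i'-i\ge m$, integration in $x_{i+m-1}$ gives zero. If $j-i'\ge m$, integration in $\xi_j$ gives a multiple of $\E\langle\xi_i,\xi_{i'}\rangle=0$. So only $O(nm^2)$ of these covariances are nonzero. Hence, for any set $\mathcal P$ of such pairs,
\begin{equation}\label{pairs}
\E\Big(c\sum_{(i,j)\in\mathcal P}h_{ij}\Big)^2=2|\mathcal P|/n^2+O(m^2/n).
\end{equation}

For $j>n-m+1$, the vector $\xi_j$ is independent of the sum of the $\xi_i$ with $m\le i\le n-2m+2$. There are fewer than $3m$ other indices $i<j$. By \eqref{Hvar} and \eqref{hmom}, the terms of $V_{SO}$ with $j>n-m+1$ have total $L^2$ norm $O(m/\sqrt n+m^2/n)=o(1)$.

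Put $T'=\frac n{n-m+1}|\sum_{i\le n-m+1}\xi_i|^2$. This is a quadratic statistic that satisfies \eqref{A}, and $\E T'=\nu$. Moreover,
$$\frac{T'-\nu}{\sqrt{2\nu}}=\frac{cn}{n-m+1}\sum_{i<j\le n-m+1}h_{ij}.$$
By \eqref{pairs}, $T'$ is regular and pure, $\E(T_{SO}-T')^2=o(\nu)$, and $\E V_{SO}^2\to1$.

\emph{Step 2: reduction to one pair of blocks.} Put $\ell=\lceil\nu^{1/5}\rceil$ and $B=[n/\ell]$. Then $m=o(\ell)$, $\ell^2=o(\nu)$ and $B\to\infty$. Let $\omega_a$ be the $a$-th block of $\ell$ letters, let $I_a$ consist of its first $\ell-m$ indices, and let $U_{ab}=H(I_a,I_b)$. Since $\binom B2(\ell-m)^2\sim n^2/2$, formula \eqref{pairs} gives $V_{SO}=\sum_{a<b}U_{ab}+o_P(1)$.

The bounds \eqref{opb} hold with $\lambda=1/B$. Here
$$Z_a=(\ell-m)/n+\sqrt{2/\nu}\;c\sum_{i<j,\ i,j\in I_a}h_{ij},$$
so $\E(Z_a-1/B)_+\le\sqrt{2/\nu}\,\ell^2/n$ by \eqref{hmom}. Hence \eqref{keycond} holds with $\rho=\sqrt{2/\nu}$, $\kappa=2$ and $\eta=O(\ell/\sqrt\nu)$. Lemma~\ref{lemKey} with $z_a=1$ gives
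\begin{equation}\label{onepair}
\E e^{\ii tV_{SO}}=\exp\Big\{\binom B2\E\big(e^{\ii tU_{12}}-1\big)\Big\}+o(1).
\end{equation}

\emph{Step 3: computation for one pair.} Telescoping the product of exponentials shows that for real $y_k$
\begin{equation}\label{sparse}
\Big|e^{\ii\sum y_k}-1-\sum_k(e^{\ii y_k}-1)\Big|\le\sum_{k<k'}|y_k|\,|y_{k'}| .
\end{equation}
Write $U_{12}=\sum_\delta X_\delta$, where $X_\delta$ is the sum of the $ch_{ij}$ with $i\in I_1$, $j\in I_2$ and $j-i=\delta$. There are fewer than $2\ell$ such diagonals. The comparisons made on two diagonals $\delta\ne\delta'$ form a forest: a cycle would alternate between them, and every two steps would move a position of the first block by the same amount $\pm(\delta-\delta')$. So the $X_\delta$ are pairwise independent. By \eqref{sparse} and \eqref{hmom},
\begin{equation}\label{diags}
\E(e^{\ii tU_{12}}-1)=\sum_\delta\E(e^{\ii tX_\delta}-1)+O\big(\ell^4/(n^2\nu)\big).
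\end{equation}

A diagonal with $k\le\ell$ terms is distributed as
$$X=c\sum_{i=1}^kh_i,\qquad h_i=\beta_i\cdots\beta_{i+m-2}(R\beta_{i+m-1}-1),$$
where $\beta_0,\beta_1,\ldots$ are independent indicators with mean $1/R$. Let $\varrho_i$ be the length of the run of ones starting at $\beta_i$, and define $\alpha_i$ from $\varrho_i$ by \eqref{alpha}. The moments of the geometric law give $\E\alpha=0$ and $\E\alpha^2=R^{2-m}$. Also $\E|\alpha|=2\PP(\varrho=m-1)$. Hence
\begin{equation}\label{amom}
\frac{n^2}2\Big(1-\frac1R\Big)c^2\E\alpha^2=1,\qquad c\|\alpha\|_2\le\frac2n,\qquad c\,\E|\alpha|\le\frac3{n\sqrt\nu}.
\end{equation}
Checking the cases $\varrho_i<m-1$, $\varrho_i=m-1$ and $\varrho_i\ge m$ shows that $h_i=\alpha_i-\beta_i\alpha_{i+1}$. Therefore
$$X=X'+c\beta_0\alpha_1-c\beta_k\alpha_{k+1},\qquad X'=c\sum_{i=1}^k(1-\beta_{i-1})\alpha_i .$$
Both $X$ and $X'$ are centered, $\|X\|_2=\sqrt{2k}/n$, and $\|X-X'\|_2\le4/n$. The derivative of $e^{\ii tx}-\ii tx$ has modulus at most $t^2|x|$, so
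$$|\E e^{\ii tX}-\E e^{\ii tX'}|\le t^2\|X-X'\|_2\big(\|X\|_2+\|X'\|_2\big)=O(\sqrt\ell/n^2).$$

For $i<j$, the variable $(1-\beta_{j-1})\alpha_i$ depends only on $\beta_i,\ldots,\beta_{j-1}$, and so is independent of $\alpha_j$. By \eqref{sparse} and \eqref{amom},
$$\E(e^{\ii tX'}-1)=k(1-1/R)\,\E(e^{\ii tc\alpha}-1)+O\big(\ell^2/(n^2\nu)\big).$$
Summing over the diagonals in \eqref{diags}, we get
$$\E(e^{\ii tU_{12}}-1)=(\ell-m)^2(1-1/R)\,\E(e^{\ii tc\alpha}-1)+o(\ell^2/n^2).$$
Since $\E(e^{\ii tc\alpha}-1)=O(n^{-2})$, substitution in \eqref{onepair} proves \eqref{SOcf}.

\emph{Step 4: the threshold.} We have $\E|\alpha|^3=O(R^{3-m})$ and $R^{m/2}/n\le cR\le2R^{m/2}/n$. By \eqref{amom}, the exponent in \eqref{SOcf} is $-t^2/2+O(R^{m/2}/n)$. So $T_{SO}$ is calibrated if $R^m=o(n^2)$.

Otherwise $R^m/n^2\to\gamma\in(0,\infty]$ along a subsequence. Let $\gamma=\infty$. The event $V_{SO}>0$ requires two equal words of length $m$, so its probability is at most $n^2R^{-m}\to0$. Hence $T_{SO}$ is not calibrated.

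Let $\gamma<\infty$. If $T_{SO}$ were calibrated, then taking moduli in \eqref{SOcf} at $t=1$ and using \eqref{amom} would give
$$n^2\,\E\big[(c\alpha)^2/2-1+\cos c\alpha\big]\to0 .$$
The function $x^2/2-1+\cos x$ is positive for $x\ne0$ and increases with $|x|$. We have $\PP(|\alpha|\ge R/3)\ge R^{-m}/2$: take $\varrho=m-1$ if $R=2$, and $\varrho=m$ if $R\ge3$. Both $cR$ and $n^2R^{-m}$ are bounded away from zero, which is a contradiction. \qed

\end{document}
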